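# Linear Relaxations of Triangle-Densest-k-Subgraph: Lower Bounds, an Optimal Lifting, and When the Lovász Relaxation Is Best Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle-densest-$k$-subgraph problem (TDkS) asks for $k$ vertices of an $n$-vertex graph that induce the largest total weight of triangles. Its Lovász relaxation is a linear program whose constraints do not depend on the weights. We determine how well any program of this kind can do. Up to polylogarithmic factors, the smallest integrality gap attainable in polynomial size is $\min\{k^2,\ n/\sqrt k,\ (n/k)^2\}$, and allowing size $2^{n^{o(1)}}$ does not change the exponent. Hence the Lovász relaxation is optimal exactly when $k\ge n^{2/3}$, and the best gap for the worst $k$ is $n^{4/5\pm o(1)}$. The lower bound is unconditional, and an explicit program with $O(n^3)$ constraints matches it. We prove the corresponding tight result for motifs of every fixed order. For the ordinary densest-$k$-subgraph problem, the optimal gap is $\min\{k,n/k\}$.

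## Introduction

Dense subgraph discovery is a basic task in graph mining, and convex relaxation is a standard tool for it. The densest-$k$-subgraph problem (DkS) asks for $k$ vertices inducing the most edges. Konar and Sidiropoulos (2022) introduced its triangle version, TDkS. They relaxed it by replacing the submodular cost with its Lovász extension, and found the relaxation effective on real-world graphs. Their rationale is that the Lovász extension is the largest convex function on the unit cube that lies below the cost at all binary points.

This rationale takes no account of the size constraint. A relaxation needs to be valid only on sets of size $k$, and it may use auxiliary variables. Can these freedoms produce a better linear program (LP) than the Lovász relaxation? If so, for which $k$, and by how much? We answer these questions for LPs in which the instance enters through the objective. Our contributions are as follows.

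• **Lower bounds:** Every such LP with $R$ inequalities has integrality gap at least $\min\{k^2,n/\sqrt k,(n/k)^2\}$ divided by a polynomial in $\log(nR)$. No symmetry or complexity assumption is needed. Outside the range $n^{1/3}<k<n^{1/2}$, the bound already holds on unweighted graphs.

• **An optimal relaxation:** A program of size $O(n^3)$, with a simple rounding procedure, attains this gap for every $k$. The Lovász relaxation has gap $\Theta((n/k)^2)$. Table 1 compares the two.

• **Other motifs:** Both bounds extend to weighted cliques of any fixed order $r$, with exponents given by partial harmonic sums. The Lovász relaxation is optimal exactly when $k\ge n^{1-1/r}$.

| Subgraph size | Lovász relaxation | Best polynomial-size LP |
|---|---|---|
| $k\le n^{2/5}$ | $(n/k)^2$ | $k^2$ |
| $n^{2/5}\le k\le n^{2/3}$ | $(n/k)^2$ | $n/\sqrt k$ |
| $k\ge n^{2/3}$ | $(n/k)^2$ | $(n/k)^2$ |

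Table 1: Integrality gaps for TDkS, up to polylogarithmic factors.

Earlier LP lower bounds for these problems concern particular hierarchies. For roughly $\log n$ rounds of Sherali–Adams, the known gaps are $n^{1/4-o(1)}$ for DkS (Bhaskara et al. 2012) and $n^{1/2-o(1)}$ for 3-uniform hypergraphs, and hence for weighted TDkS (Chlamtáč and Manurangsi 2018). Those hierarchies have constraints that depend on the instance, so the models are formally incomparable. Our gaps, $n^{1/2-o(1)}$ and $n^{4/5-o(1)}$, exceed even the ratios $O(n^{1/4+\epsilon})$ and $O(n^{0.698})$ of polynomial-time algorithms (Bhaskara et al. 2010; Chlamtáč et al. 2016). Fixing the constraints in advance therefore costs a polynomial factor.

Lower bounds for arbitrary LPs are known for the clique problem, using objectives with coefficients of both signs (Braun et al. 2015; Braverman and Moitra 2013). They are also known for constraint satisfaction (Chan et al. 2016; Kothari, Meka, and Raghavendra 2017), where strong semidefinite bounds are now available (Kothari and Lin 2026). We know of no earlier determination of the optimal LP gap, even for DkS. The closest work in method is that of Brown-Cohen and Raghavendra (2020), who applied pseudo-calibration (Barak et al. 2019) directly to general LPs for random constraint satisfaction. We follow their outline. The main additional ingredients are a hard distribution tuned to all orders at once, and moment estimates that lose nothing in the exponent.

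## Primer on Extended Formulations

We recall the standard model (Yannakakis 1991; Braun et al. 2015; Chan et al. 2016). Consider a family of nonnegative objectives $w(\cdot)$ on the $k$-subsets of $[n]$, and let $\mathrm{OPT}(w)=\max_{|S|=k}w(S)$. An *LP relaxation of size $R\ge1$* consists of:

1. a polyhedron $Q$ of any dimension, defined by at most $R$ inequalities and any number of equations;
2. a point $\mathbf z_S\in Q$ for each $k$-set $S$;
3. an affine function $\ell_w$ for each objective, with $\ell_w(\mathbf z_S)=w(S)$ for all $S$.

Neither $Q$ nor the points $\mathbf z_S$ depend on $w$. The value of the relaxation is $\mathrm{LP}(w)=\sup_Q\ell_w$. Its *gap* is the least $\rho$ such that $\mathrm{LP}(w)\le\rho\,\mathrm{OPT}(w)$ for all $w$.

Let $s_i(S)\ge0$ be the slack of the $i$-th inequality at $\mathbf z_S$. If $\mathrm{LP}(w)$ is finite, duality gives multipliers $\lambda_i(w)\ge0$ with

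$$\mathrm{LP}(w)-w(S)=\sum_{i}\lambda_i(w)\,s_i(S)\qquad\text{for all }|S|=k.\tag{1}$$

Our lower bounds use only this identity.

## Problem Statement

Fix $r\ge2$ and let $r\le k\le n$. An instance of order $r$ assigns a weight $w_t\ge0$ to each $r$-set $t\subseteq[n]$, and its objective is $w(S)=\sum_{t\subseteq S}w_t$. Order 2 is DkS and order 3 is TDkS. Insisting on strictly positive weights would change nothing, since adding a tiny $\epsilon$ to every weight only shifts the objective by $\epsilon\binom k3$. An instance of TDkS is *unweighted* if $w$ is the indicator of the triangles of a graph.

Logarithms are binary, and implicit constants depend only on $r$. Set $h_0=0$ and define

$$h_j:=\frac1{r-1}+\dots+\frac1{r-j},\qquad \Gamma_r(n,k):=\prod_{j=1}^{r-1}\min\Big\{k,\ \frac{n}{k^{h_j}}\Big\}.\tag{2}$$

Thus $\Gamma_2=\min\{k,n/k\}$ and $\Gamma_3=\min\{k^2,n/\sqrt k,(n/k)^2\}$. We begin with two negative results.

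**Theorem 1.** *For each $r\ge2$ there is a constant $C$ such that every LP relaxation of size $R$ for instances of order $r$ has gap $\Omega\big(\Gamma_r(n,k)/\log^C(nR)\big)$. This holds even for weights in $\{0,1\}$.*

**Theorem 2.** *There is a constant $C$ such that every LP relaxation of size $R$ for unweighted TDkS has gap $\Omega\big(\min\{\Gamma_3(n,k),\sqrt{nk}\}/\log^C(nR)\big)$.*

For example, at $k=\lfloor n^{2/5}\rfloor$, achieving gap $n^{4/5-\epsilon}$ for TDkS requires size $2^{n^{\Omega(\epsilon)}}$.

The hard instances are the top faces of a multi-parameter random simplicial complex (Costa and Farber 2016). Assume $k\le n/2$ and let $V=[n-k]$. The other $k$ vertices are isolated and serve as padding. Given $p_2,\dots,p_r\in[1/n,1]$, draw an independent Bernoulli variable $X_B$ of mean $p_{|B|}$ for each $B\subseteq V$ with $2\le|B|\le r$. Set

$$w_t:=\prod_{B\subseteq t,\ |B|\ge2}X_B\quad\text{for }t\subseteq V,\tag{3}$$

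and $w_t=0$ otherwise. Define

$$P_j:=\prod_{i=2}^j p_i^{\binom ji},\qquad D_j:=nP_j/P_{j-1},$$

where $P_0=P_1=1$. Here $P_j$ is the probability that a $j$-set is a face, and $D_j$ is roughly the number of ways to extend a face with $j-1$ vertices. Inside a $k$-clique, each of these extension counts would be about $k$. The next result says that a small LP cannot certify much more than these counts reveal.

**Lemma 1.** *Let $L=2\lceil\log^2(nR)\rceil$. Suppose that $L\le k\le n/2$ and that $n$ is sufficiently large in terms of $r$. Every LP relaxation of size $R$ for the instances (3) satisfies*

$$\mathbb E_w\,\mathrm{LP}(w)\ \ge\ L^{-O(1)}\prod_{j=1}^r\min\{k,D_j\}.$$

It remains to choose probabilities that keep the $D_j$ large and the optimum small. The right exponents are

$$\gamma_j:=\frac{r}{j(j-1)\binom rj}=\int_0^1x^{j-2}(1-x)^{r-j}\,dx\ \in(0,1],\qquad 2\le j\le r.$$

**Lemma 2.** *If $p_j=k^{-\gamma_j}$ for all $j$, then $D_{j+1}=n/k^{h_j}$ for $0\le j<r$, and $\mathbb E_w\,\mathrm{OPT}(w)=O(k\log^rn)$.*

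For triangles, this instance is a random graph of density $k^{-1/2}$ in which each triangle gets weight one with probability $k^{-1/2}$. When $n=k^{5/2}$, a typical edge lies in about $k$ triangles of weight one. A small LP then reports an expected value of nearly $k^3$, while the optimum is nearly $k$. Complete proofs of all statements are in the supplement.

## The Lifted Relaxation

In maximization form, the Lovász relaxation of Konar and Sidiropoulos (2022), stated here for every order, is

$$\max\Big\{\sum_tw_t\min_{v\in t}x_v\ :\ \mathbf x\in[0,1]^n,\ \mathbf 1^T\mathbf x=k\Big\}.\tag{4}$$

Introducing a variable for each minimum makes it an LP relaxation of size $O(n^r)$.

**Theorem 3.** *The gap of (4) is $\Theta((n/k)^{r-1})$.*

Relaxation (4) imposes the size constraint only once, so it lets a vertex collect value from far more than $k$ neighbors. We can impose the constraint again after conditioning on any set of fewer than $r$ vertices. With a variable $y_A$ for each $|A|\le r$, this gives

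$$\begin{array}{ll}\max&\sum_tw_ty_t\\ \text{s.t.}&y_\emptyset=1,\\ &0\le y_{A\cup\{v\}}\le y_A\qquad(|A|<r,\ v\notin A),\\ &\sum_{v\notin A}y_{A\cup\{v\}}=(k-|A|)\,y_A\qquad(|A|<r).\end{array}\tag{5}$$

A set $S$ is represented by $y_A=\mathbb 1[A\subseteq S]$. The program is a fragment of the hierarchy of Sherali and Adams (1990), and it also has size $O(n^r)$.

**Theorem 4.** *The gap of (5) is $O(\Gamma_r(n,k))$.*

Together with Theorem 1, this shows that (5) is optimal up to polylogarithmic factors among polynomial-size relaxations. Since $\sum_{j=1}^{r-1}h_j=r-1$, we can rewrite (2) as

$$\Gamma_r(n,k)=(n/k)^{r-1}\prod_{j=1}^{r-1}\min\{1,\ k^{1+h_j}/n\}.\tag{6}$$

The product equals one precisely when $k^{1+h_1}\ge n$. This answers the question posed in the introduction.

**Corollary 1.** *Let $k=\lceil n^\kappa\rceil$ for a fixed $\kappa\in(0,1)$. If $\kappa\ge1-1/r$, no LP relaxation of size $2^{n^{o(1)}}$ improves on the gap of the Lovász relaxation by more than a factor $n^{o(1)}$. If $\kappa<1-1/r$, relaxation (5) improves on it by a polynomial factor.*

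## Algorithm: Conditional Sampling

The proof of Theorem 4 is constructive. It shows that the following procedure covers each $r$-set $t$ with probability $\Omega(y_t/\Gamma_r)$.

**Algorithm 1: CONDITIONAL SAMPLING**

**Input:** A feasible point $\mathbf y$ of (5).

1. Replace each $y_A$ by $\frac12y_A+\frac12\binom{k}{|A|}/\binom{n}{|A|}$.
2. Choose $j$ uniformly from $\{0,\dots,r-1\}$.
3. Choose a $j$-set $A$ with probability $y_A/\binom kj$.
4. Make $k-j$ independent draws, each returning $v\notin A$ with probability $y_{A\cup\{v\}}/((k-j)y_A)$.
5. Return $A$ and the drawn vertices, padded to size $k$.

The middle row of Table 1 has a short explanation. For a triangle $t$ containing $u$, the choice $j=0$ covers $t$ with probability $\Omega(y_u(k/n)^2)$. The choice $j=1$ covers it with probability $\Omega(y_t^2/(ky_u))$. The geometric mean of these bounds is $\Omega(y_t\sqrt k/n)$.

## Conclusions

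We determined the optimal gap of small LP relaxations for weighted TDkS, and for motifs of every fixed order, at every subgraph size. For triangles, the Lovász relaxation is optimal when $k\ge n^{2/3}$, and a lifting with $O(n^3)$ constraints is optimal throughout.

The unweighted case remains open for $n^{1/3}<k<n^{1/2}$. Its worst-case exponent over all $k$ lies between $3/4$ and $4/5$. Our lower bounds do not apply to semidefinite programs or to constraints that depend on the instance, and we have not optimized the power of $\log(nR)$.

## References

Barak, B.; Hopkins, S.; Kelner, J.; Kothari, P.; Moitra, A.; and Potechin, A. 2019. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 48(2).

Bhaskara, A.; Charikar, M.; Chlamtáč, E.; Feige, U.; and Vijayaraghavan, A. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*.

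Bhaskara, A.; Charikar, M.; Guruswami, V.; Vijayaraghavan, A.; and Zhou, Y. 2012. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *SODA*.

Braun, G.; Fiorini, S.; Pokutta, S.; and Steurer, D. 2015. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40(3).

Braverman, M.; and Moitra, A. 2013. An information complexity approach to extended formulations. In *STOC*.

Brown-Cohen, J.; and Raghavendra, P. 2020. Extended formulation lower bounds for refuting random CSPs. In *SODA*. arXiv:1911.02911.

Chan, S. O.; Lee, J. R.; Raghavendra, P.; and Steurer, D. 2016. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4).

Chlamtáč, E.; Dinitz, M.; Konrad, C.; Kortsarz, G.; and Rabanca, G. 2016. The densest $k$-subhypergraph problem. arXiv:1605.04284.

Chlamtáč, E.; and Manurangsi, P. 2018. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

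Costa, A.; and Farber, M. 2016. Large random simplicial complexes, I. *J. Topol. Anal.*, 8(3).

Friedgut, E.; and Kahn, J. 1998. On the number of copies of one hypergraph in another. *Israel J. Math.*, 105.

Giné, E.; Latała, R.; and Zinn, J. 2000. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*.

Göös, M.; Lovett, S.; Meka, R.; Watson, T.; and Zuckerman, D. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5).

Janson, S.; Oleszkiewicz, K.; and Ruciński, A. 2004. Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 142.

Keller, N.; Lifshitz, N.; and Marcus, O. 2023. Sharp hypercontractivity for global functions. arXiv preprint.

Konar, A.; and Sidiropoulos, N. D. 2022. The triangle-densest-$k$-subgraph problem: hardness, Lovász extension, and application to document summarization. In *AAAI*.

Kothari, P. K.; and Lin, A. D. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

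Kothari, P. K.; Meka, R.; and Raghavendra, P. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*.

Kupavskii, A.; and Zakharov, D. 2024. Spread approximations for forbidden intersections problems. *Adv. Math.*, 445.

Sherali, H. D.; and Adams, W. P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3).

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3).

## Supplement

### A. Moment Bounds and Spread Distributions

We need three tools, each a version of a known technique. We prove them in the forms we use. The first is a crude moment inequality in the style of Giné, Latała, and Zinn (2000).

**Lemma 3.** *Let $(\xi_i)$ be finitely many independent, mean-zero variables with $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le v_i$. Let $Z=\sum a(i_1,\dots,i_d)\,\xi_{i_1}\cdots\xi_{i_d}$, where $d\ge1$ and $a$ vanishes on tuples with a repeated entry. Suppose that for every $U\subseteq[d]$, including $U=\emptyset$, and every fixing of the indices outside $U$,*

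$$\sum_{(i_u)_{u\in U}}a(i_1,\dots,i_d)^2\prod_{u\in U}v_{i_u}\le\sigma^2.$$

*Then $\|Z\|_q\le(dq)^d\sigma$ for every even $q\ge2$.*

*Proof.* Expand $\mathbb EZ^q$ into products of $q$ factors $a$, and partition the $dq$ index positions according to equality of indices. There are at most $(dq)^{dq}$ partitions. A partition contributes zero unless every block has at least two positions, all in different factors. In that case the expectation of the product of the $\xi$'s is at most the product of the $v_i$ over the blocks, in absolute value.

Fix such a partition. Its contribution is at most the integral of the product of the $q$ factors $|a|$, with one variable per block, each integrated against the measure $v$. It suffices to bound this integral by $\sigma^q$.

Let $F_j$ be the product of the first $j$ factors, integrated over those of their variables that occur in no later factor. Then $F_0=1$, $F_q$ is the full integral, and

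$$F_j(x,z)=\int F_{j-1}(x,y)\,|a_j(x,y,z)|\,dy.$$

Here $y$ lists the variables that occur for the last time in the $j$-th factor $a_j$, $z$ lists those that occur there for the first time, and $x$ lists the other variables of $F_{j-1}$. By hypothesis, $\iint a_j^2\,dy\,dz\le\sigma^2$ for every $x$. Cauchy–Schwarz in $y$ gives $\|F_j\|_2\le\sigma\|F_{j-1}\|_2$, so $F_q\le\sigma^q$. ∎

For the rest of this section and the next, assume the hypotheses of Lemma 1. Put $\delta=k/(2n)$. Let $\mu$ be the distribution of a set $S\subseteq V$ that contains each vertex independently with probability $\delta$. Define

$$\zeta_v:=\frac{\mathbb 1[v\in S]-\delta}{1-\delta},\qquad\zeta_A:=\prod_{v\in A}\zeta_v.$$

Then $\mathbb E_\mu\zeta_v=0$, $|\zeta_v|\le1$, and $\mathbb E_\mu\zeta_v^2\le\mathbb E_\mu|\zeta_v|=2\delta$. Also $\zeta_v=1$ when $v\in S$.

Call a distribution $\nu$ *spread with core $J$* if $|J|\le L$ and $\mathbb E_\nu f=\mathbb E_\mu[gf\mid J\subseteq S]$ for all $f$, where $g$ is a function of $S\setminus J$ satisfying

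$$0\le g\le2^L,\qquad\mathbb E_\mu g=1,\qquad\mathbb E_\mu[g\mid A\subseteq S]\le2^{|A|}\quad\text{for all }A\subseteq V\setminus J.$$

The second tool is the decomposition of Göös et al. (2016), in the set-system form used by Kupavskii and Zakharov (2024).

**Lemma 4.** *For every $s:2^V\to[0,1]$ there are a function $s_0\ge0$ with $\mathbb E_\mu s_0<2^{-L}$, finitely many spread distributions $\nu$, and weights $\alpha_\nu\ge0$ of sum at most one, such that*

$$\mathbb E_\mu[sf]=\mathbb E_\mu[s_0f]+\sum_\nu\alpha_\nu\mathbb E_\nu f\qquad\text{for all }f.$$

*Proof.* Suppose $\mathbb E_\mu s\ge2^{-L}$. Choose a largest $J$ with $\mathbb E_\mu[s\mid J\subseteq S]\ge2^{|J|}\mathbb E_\mu s$; the empty set qualifies. Since $s\le1$, we have $|J|\le L$. The function $g(S)=s(S\cup J)/\mathbb E_\mu[s\mid J\subseteq S]$ has mean one and is at most $2^L$. It satisfies the last condition by maximality of $J$.

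Split off $s\cdot\mathbb 1[J\subseteq S]$, with weight equal to its mean, and repeat on the remainder. The support shrinks at each step, so the process terminates. ∎

The third tool is a weak level-$d$ inequality for global functions; compare Keller, Lifshitz, and Marcus (2023).

**Lemma 5.** *Let $\nu$ be spread with core $J$, and put $c(A)=\mathbb E_\nu\zeta_A$. For $C\subseteq V\setminus J$ and $0\le b\le r-|C|$,*

$$W:=\sum_{B\subseteq V\setminus(J\cup C),\ |B|=b}c(C\cup B)^2\ \le\ L^{O(1)}\delta^{2|C|+b}.$$

*Proof.* We have $|\zeta_v|\le\mathbb 1[v\in S]+2\delta$, and $\nu(A\subseteq S)\le(2\delta)^{|A|}$ for $A\subseteq V\setminus J$. Hence $\mathbb E_\mu[g|\zeta_C|]\le(4\delta)^{|C|}$, which settles $b=0$.

We proceed by induction on $b$, for all $C$ simultaneously. Let $Z=\sum_Bc(C\cup B)\zeta_B$. Under $\mu$ it is independent of $\zeta_C$. Hölder's inequality and $g\le2^L$ give

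$$W=\mathbb E_\mu[g\zeta_CZ]\le\big(\mathbb E_\mu[g|\zeta_C|]\big)^{1-1/L}\big(\mathbb E_\mu[g|\zeta_C|Z^L]\big)^{1/L}\le2(4\delta)^{|C|}\|Z\|_L.$$

Apply Lemma 3 to $Z$, listing each $B$ in increasing order. If no index is fixed, the sum in its hypothesis is $(2\delta)^bW$. If $e\ge1$ indices are fixed, the induction hypothesis bounds that sum by

$$(2\delta)^{b-e}L^{O(1)}\delta^{2(|C|+e)+b-e}=L^{O(1)}\delta^{2|C|+2b}.$$

Therefore $W\le L^{O(1)}\delta^{|C|}\big(\delta^{b/2}\sqrt W+\delta^{|C|+b}\big)$. Writing $W=\delta^{2|C|+b}x$, this reads $x\le L^{O(1)}(\sqrt x+1)$, so $x\le L^{O(1)}$. ∎

### B. Proof of Lemma 1

We construct a signed density that depends on $w$. It gives the objective a large value, yet it is almost nonnegative against any fixed slack function.

**The signed density.** For $A\subseteq V$ with $|A|\le r$, let

$$Y_A:=\prod_{E\subseteq A,\ |E|\ge2}\frac{X_E}{p_{|E|}}\ \ge0,\qquad\varphi_A:=\sum_{I\subseteq A}(-1)^{|A\setminus I|}Y_I.$$

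Let $\Lambda\ge3L$ be a constant power of $L$, to be chosen below. It plays the role of the damping factor of Bhaskara et al. (2012). Put

$$\theta_a:=\Lambda^{-a}\prod_{j=1}^a\min\{1,D_j/k\}\quad(0\le a\le r),\qquad\theta_a:=0\quad(a>r).$$

Define

$$\Psi(S):=\sum_{|A|\le r}\theta_{|A|}\,\varphi_A\,\zeta_A(S),\qquad\widetilde{\mathbb E}f:=\mathbb E_\mu[\Psi f].$$

Then $\widetilde{\mathbb E}1=1$. Since every $p_j\ge1/n$, we always have $|\Psi|\le n^{O(1)}$. Below, $\mathbb E_w$ and $\Pr_w$ refer to all the variables $X_E$.

**Step 1: Expansion around a core.** Fix a spread distribution $\nu$ with core $J$, and let $\xi_E=X_E-p_{|E|}$. For $I\subseteq J$ and $B\subseteq V\setminus J$ with $|I|+|B|\le r$, expanding each $X_E/p_{|E|}=1+\xi_E/p_{|E|}$ with $E\not\subseteq I$ gives

$$\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}Y_{I\cup B'}=Y_I\,\chi_{I,B},\qquad\chi_{I,B}:=\sum_{\mathcal F}\prod_{E\in\mathcal F}\frac{\xi_E}{p_{|E|}}.$$

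Here $\mathcal F$ ranges over the families of sets $E\subseteq I\cup B$, with $|E|\ge2$ and $E\not\subseteq I$, whose union contains $B$. In particular $\chi_{I,\emptyset}=1$.

Under $\nu$ we have $\zeta_v=1$ for $v\in J$. Splitting each $A$ into its parts inside and outside $J$, we obtain

$$\mathbb E_\nu\Psi=\sum_{I\subseteq J,\ |I|\le r}Y_I\sum_{b=0}^{r-|I|}\tau_{|I|,b}\,Z_{I,b},\tag{7}$$

where

$$Z_{I,b}:=\sum_{B\subseteq V\setminus J,\ |B|=b}c(B)\chi_{I,B},\qquad\tau_{i,b}:=\sum_{a\ge0}(-1)^a\binom{|J|-i}{a}\theta_{i+b+a}.$$

Note that $Z_{I,0}=1$. Since $|J|\le L$ and $\theta_{a+1}\le\theta_a/(3L)$,

$$\tfrac12\theta_{i+b}\le\tau_{i,b}\le\tfrac32\theta_{i+b}.\tag{8}$$

**Step 2: The terms with $b\ge1$ are small.** Let $i=|I|$ and $M=\prod_{j=i+1}^{i+b}\max\{1,k/D_j\}$. We claim that, over the choice of the $X_E$,

$$\|Z_{I,b}\|_L\le L^{O(1)}M,\tag{9}$$

with an exponent that does not depend on $\Lambda$.

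List each $B$ in increasing order. The families $\mathcal F$ then fall into $O(1)$ shapes, and it suffices to treat one shape. Its contribution is

$$\sum_Bc(B)\prod_{u=1}^d\frac{\xi_{E_u(B)}}{p_{|E_u|}},\qquad1\le d\le2^r.$$

The sets $E_1(B),\dots,E_d(B)$ are distinct, and together they determine $B$. So Lemma 3 applies, with $v_E=p_{|E|}$.

Fix the sets $E_u$ for $u\notin U$, and let $C$ be their union minus $I$. The sum in the hypothesis of Lemma 3 is at most

$$\Big(\sum_{B\supseteq C,\ |B|=b}c(B)^2\Big)\prod_{u\in[d]}p_{|E_u|}^{-1}\prod_{u\notin U}p_{|E_u|}^{-1}\ \le\ L^{O(1)}\delta^{b+|C|}\cdot\frac{P_i}{P_{i+b}}\cdot\frac{P_i}{P_{i+|C|}}.$$

The first factor is bounded by Lemma 5. The other two bounds hold because the $E_u$ are distinct subsets of $I\cup B$ not contained in $I$, and the fixed ones lie in $I\cup C$.

For $0\le e\le b$ we have $\delta^eP_i/P_{i+e}=\prod_{j=i+1}^{i+e}(\delta n/D_j)\le M$. Using this with $e=b$ and $e=|C|$ shows that we may take $\sigma^2=L^{O(1)}M^2$. This proves (9).

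**Step 3: Positivity.** By (9) and Markov's inequality, $|Z_{I,b}|\le L^{O(1)}M$ except with probability $2^{-L}$. There are $n^{O(1)}$ pairs $(I,b)$.

Observe that $\theta_{i+b}M=\theta_i\Lambda^{-b}$. Choose $\Lambda$ to be a sufficiently large constant power of $L$. When all the bounds on $|Z_{I,b}|$ hold, (8) then gives

$$\sum_{b\ge1}|\tau_{i,b}Z_{I,b}|\le\theta_i/2\le\tau_{i,0}.$$

Every inner sum in (7) is therefore nonnegative, and so

$$\Pr\nolimits_w[\mathbb E_\nu\Psi<0]\le n^{O(1)}2^{-L}.$$

Write $x_-=\max\{-x,0\}$. By Lemma 4 and $|\Psi|\le n^{O(1)}$, every fixed $s:2^V\to[0,1]$ satisfies

$$\mathbb E_w\big[(\widetilde{\mathbb E}s)_-\big]\le n^{O(1)}2^{-L}.\tag{10}$$

**Step 4: The objective.** For an $r$-set $t\subseteq V$, apply (7) with $J=t$ and $g=1$. Then $c(B)=0$ for $B\ne\emptyset$, so (8) and $\tau_{r,0}=\theta_r$ give

$$\widetilde{\mathbb E}\,\mathbb 1[t\subseteq S]=\delta^r\,\mathbb E_\mu[\Psi\mid t\subseteq S]\ge\delta^r\theta_rY_t.$$

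Since $\mathbb E_w[w_tY_t]=1$,

$$\mathbb E_w\widetilde{\mathbb E}\,w(S)\ge\binom{n-k}{r}\delta^r\theta_r\ge L^{-O(1)}\prod_{j=1}^r\min\{k,D_j\}.\tag{11}$$

**Step 5: Applying duality.** We may assume that $\mathrm{LP}(w)$ is always finite. Pad each $S\subseteq V$ with $|S|\le k$ to size $k$, using the isolated vertices in a fixed order. This defines $s_i(S)$ for such $S$. Set $s_i(S)=0$ when $|S|>k$. By (1),

$$\mathbb 1[|S|\le k]\,\big(\mathrm{LP}(w)-w(S)\big)=\sum_i\lambda_i(w)s_i(S)\qquad\text{for all }S\subseteq V.$$

Discard the $s_i$ that vanish identically, and scale the others to have maximum one. Evaluating the identity at a maximizer of $s_i$ shows that $\lambda_i(w)\le\mathrm{LP}(w)$.

By the Chernoff bound, $\mu(|S|>k)\le e^{-k/6}$. As $k\ge L$, it follows that $\widetilde{\mathbb E}\,\mathbb 1[|S|\le k]\le2$. Put

$$T:=\widetilde{\mathbb E}\big[w(S)\mathbb 1[|S|\le k]\big],\qquad\eta:=\sum_i(\widetilde{\mathbb E}s_i)_-.$$

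Applying $\widetilde{\mathbb E}$ to the identity yields $T\le(2+\eta)\mathrm{LP}(w)$. Also $|T|\le n^{O(1)}$. Considering the cases $\eta\le1$ and $\eta>1$ separately gives

$$3\,\mathrm{LP}(w)\ge T-n^{O(1)}\eta.$$

The $s_i$ do not depend on $w$, so (10) applies to each of them. Hence

$$3\,\mathbb E_w\mathrm{LP}(w)\ge\mathbb E_w\widetilde{\mathbb E}\,w(S)-n^{O(1)}\big(e^{-k/6}+R2^{-L}\big).$$

The error term is $2^{-\Omega(\log^2n)}$, whereas the right side of (11) is at least $n^{-O(1)}$. The lemma follows. ∎

### C. Proof of Lemma 2

**Extension counts.** For $1\le j<r$ we have $D_{j+1}/D_j=\prod_{i=2}^{j+1}p_i^{\binom{j-1}{i-2}}$. By the binomial theorem,

$$\sum_{i=2}^{j+1}\binom{j-1}{i-2}\gamma_i=\int_0^1(1-x)^{r-1-j}\,dx=\frac1{r-j}.$$

Since $D_1=n$, it follows that $D_{j+1}=n/k^{h_j}$.

**A bound for arbitrary probabilities.** A *pattern* is a family $\mathcal K$ of nonempty subsets of $[r]$ that contains all singletons and is closed under taking nonempty subsets. A *fractional cover* assigns weights $\beta_B\ge0$ to the sets $B\in\mathcal K$, with $\sum_{B\ni v}\beta_B\ge1$ for every $v\in[r]$. Let $\mathrm{cov}(\mathcal K)\le r$ be the least total weight of a fractional cover.

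We use Shearer's inequality in the following form (see Friedgut and Kahn 1998). A finite set $\mathcal T$ of $r$-tuples, with coordinate projections $\mathcal T_B$, satisfies $|\mathcal T|\le\prod_B|\mathcal T_B|^{\beta_B}$ for every fractional cover.

We claim that, for any $p_2,\dots,p_r$,

$$\mathbb E_w\mathrm{OPT}(w)\le O(\log^rn)\,\max_{\mathcal K}\ k^{\mathrm{cov}(\mathcal K)}\prod_{B\notin\mathcal K,\ |B|\ge2}p_{|B|}.\tag{12}$$

The proof follows the moment method of Janson, Oleszkiewicz, and Ruciński (2004). Fix a $k$-set $S$ and let $q=\lceil k\log n\rceil$. Condition on $w_{t_1}=\dots=w_{t_m}=1$, where $m<q$ and each $t_l\subseteq S\cap V$. Let $K$ consist of the singletons of $S$ and the nonempty subsets of the $t_l$. Then $|K|=O(k\log n)$.

Each $r$-set $t\subseteq S\cap V$, listed in increasing order, has a pattern $\mathcal K$ that records which of its subsets lie in $K$. The conditional probability that $w_t=1$ is the product in (12). By Shearer's inequality, at most $|K|^{\mathrm{cov}(\mathcal K)}$ sets $t$ have this pattern. So the conditional mean of $w(S)$ is at most a number $N$ of the order of the right side of (12).

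Expanding $w(S)^q$ one factor at a time gives $\mathbb E_w[w(S)^q]\le N^q$. Therefore

$$\mathbb E_w\mathrm{OPT}(w)\le\Big(\sum_S\mathbb E_w[w(S)^q]\Big)^{1/q}\le n^{k/q}N\le2N,$$

which proves (12).

**The chosen exponents.** It remains to show that every pattern satisfies

$$\mathrm{cov}(\mathcal K)\le1+\sum_{B\notin\mathcal K,\ |B|\ge2}\gamma_{|B|}.\tag{13}$$

Start from $B_r=[r]$ and delete uniformly random elements one at a time, obtaining $B_r\supset B_{r-1}\supset\dots\supset B_1$. Let $m$ be the largest index with $B_m\in\mathcal K$.

For each $v$, the process $\mathbb 1[v\in B_j]/j$ is a martingale as $j$ decreases, and $m$ is a stopping time. Hence $\mathbb E\big[\mathbb 1[v\in B_m]/m\big]=1/r$. It follows that $\beta_B=r\Pr[B_m=B]/|B|$ is a fractional cover, of total weight $r\,\mathbb E[1/m]$.

Now

$$\frac1m=\frac1r+\sum_{j=m+1}^r\frac1{j(j-1)},$$

and $j>m$ holds exactly when $B_j\notin\mathcal K$. Since $B_j$ is a uniformly random $j$-set, $r\,\mathbb E[1/m]$ equals the right side of (13). With $p_j=k^{-\gamma_j}$, the maximum in (12) is thus at most $k$. ∎

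### D. Proofs of Theorems 1 and 2

Every gap is at least one, and $\Gamma_r\le\min\{k,n/k\}^{r-1}$ by (2) and (6). Both theorems are therefore immediate if $n$ is bounded, if $k<L$, or if $k>n/2$. Otherwise Lemma 1 applies, and the gap is at least $\mathbb E_w\mathrm{LP}(w)/\mathbb E_w\mathrm{OPT}(w)$.

**Theorem 1.** Take the probabilities of Lemma 2. Then $\prod_j\min\{k,D_j\}=k\,\Gamma_r(n,k)$, while $\mathbb E_w\mathrm{OPT}(w)=O(k\log^rn)$. ∎

**Theorem 2.** Take $r=3$, $p_2=p$ and $p_3=1$. Then $w$ is the triangle indicator of a random graph, with $D_2=np$ and $D_3=np^2$.

*Case $k\ge\sqrt n$.* Let $p=k^{-1/2}$. Patterns containing zero, one, two and three pairs contribute at most $k^3p^3$, $k^2p^2$, $k^2p$ and $k^{3/2}$ to the maximum in (12). So $\mathbb E_w\mathrm{OPT}(w)=O(k^{3/2}\log^3n)$. The product in Lemma 1 is

$$k\cdot\min\{k,n/\sqrt k\}\cdot(n/k)=k^{3/2}\,\Gamma_3(n,k).$$

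*Case $k<\sqrt n$.* Let $p=\max\{\sqrt{k/n},1/k\}$, so that $1/k\le p\le k^{-1/2}$. All $D_j$ are at least $k$, so the product in Lemma 1 is $k^3$.

By the Chernoff bound and a union bound, the following holds with probability at least $1-n^{-3}$. For all $U,U'\subseteq V$, the number of edges with one end in $U$ and the other in $U'$ is

$$O\big(p|U||U'|+(|U|+|U'|)\log n\big).$$

Assume this, and let $d_1\ge\dots\ge d_k$ be the degrees induced by a $k$-set $S$. Applying the bound to $S$ and its $j$ vertices of highest degree gives $d_j=O(pk+k\log n/j)$. Hence $\sum_jd_j^2=O(p^2k^3+k^2\log^2n)$. Applying it to $S$ alone gives $\sum_jd_j=O(pk^2+k\log n)$.

Finally, applying the bound to each neighborhood in $S$ gives

$$w(S)=O\Big(\sum_j\big(pd_j^2+d_j\log n\big)\Big)=O\big(p^3k^3+(pk^2+k)\log^2n\big)=O(pk^2\log^2n).$$

The exceptional event adds at most one to $\mathbb E_w\mathrm{OPT}(w)$. The gap is therefore at least $L^{-O(1)}k/p=L^{-O(1)}\min\{\sqrt{nk},k^2\}$. ∎

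### E. Proofs of Theorems 3 and 4

Both proofs use the following sampling fact. Make $m\ge a$ independent draws, where $1\le a\le r$. Suppose that each draw returns vertex $v$ with probability $x_v/m$, where $x_v\le1$. Then any $a$ given vertices are all drawn with probability $\Omega(\prod x_v)$, the product being over those vertices.

To see this, assign a separate group of $\lfloor m/a\rfloor\ge m/(2r)$ draws to each of the vertices. The group assigned to $v$ hits it with probability at least $1-e^{-x_v/(2r)}\ge x_v/(4r)$, and the groups are independent.

**Theorem 3.** Given a feasible $\mathbf x$, let $x'_v=(x_v+k/n)/2$, and make $k$ draws from the distribution $\mathbf x'/k$. Each $t$ is covered with probability $\Omega\big((k/n)^{r-1}\min_{v\in t}x_v\big)$. This proves the upper bound.

For the lower bound, let all weights be one and take $x_v=k/n$. The ratio to the optimum is $(k/n)\binom nr/\binom kr\ge(n/k)^{r-1}$. ∎

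**Theorem 4.** Step 1 of Algorithm 1 averages $\mathbf y$ with the mean of all the integral points. It preserves feasibility and reduces each $y_t$ by at most half. Afterwards all $y_A$ are positive and $y_{\{v\}}\ge k/(2n)$. The equations in (5) imply $\sum_{|A|=j}y_A=\binom kj$ by induction on $j$, so Steps 3 and 4 are well defined.

Fix an $r$-set $t$. Build a chain $\emptyset=A_0\subset\dots\subset A_r=t$ by always adding the vertex $v\in t\setminus A_j$ that minimizes $y_{A_j\cup\{v\}}$. Let $x_j=y_{A_{j+1}}/y_{A_j}\in(0,1]$.

Given the choice of $j$, the algorithm selects $A_j$ with probability at least $k^{-j}y_{A_j}$. Every $v\in t\setminus A_j$ has $y_{A_j\cup\{v\}}/y_{A_j}\ge x_j$. By the sampling fact, $t$ is covered with probability $\Omega(\max_j\pi_j)$, where

$$\pi_j:=k^{-j}x_0\cdots x_{j-1}\,x_j^{\,r-j}.$$

Note that $y_t=k^{r-1}\pi_{r-1}$.

Put $d_j=n/k^{1+h_j}$ and $u_j=d_jx_j$. The $d_j$ decrease, $u_j\le d_j$, and $u_0\ge1/2$. Since $h_{j+1}-h_j=1/(r-j-1)$,

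$$\frac{\pi_{j+1}}{\pi_j}=\frac1k\Big(\frac{x_{j+1}}{x_j}\Big)^{r-j-1}=\Big(\frac{u_{j+1}}{u_j}\Big)^{r-j-1},\qquad\text{so}\qquad\frac{\pi_{r-1}}{\pi_j}=\prod_{i=j+1}^{r-1}\frac{u_i}{u_j}.$$

Choose $j$ to maximize $u_j$, so that $u_j\ge1/2$. For $i>j$ we have $u_i/u_j\le\min\{1,2d_i\}$. For $i\le j$ we have $2d_i\ge2d_j\ge2u_j\ge1$, so $\min\{1,2d_i\}=1$. Therefore

$$\frac{y_t}{\pi_j}\le k^{r-1}\prod_{i=1}^{r-1}\min\{1,2d_i\}\le2^{r-1}\,\Gamma_r(n,k).$$

Each $t$ is thus covered with probability $\Omega(y_t/\Gamma_r)$. Summing with weights $w_t$ at an optimal $\mathbf y$ gives $\mathrm{OPT}(w)=\Omega(\mathrm{LP}(w)/\Gamma_r)$. ∎
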